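\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\e}{\varepsilon}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\pb}{\noindent\textbf{Proof. }}
\newcommand{\pe}{\hfill\rule{4pt}{8pt}\medskip}

\begin{document}

\title{Distributed Optimal Steady-State Regulation by Linear Real-Time Gradient Feedback: A Cube-Root Law for Undamped Zeros and Six or More Resources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\noindent\bf Abstract}: This paper studies how fast heterogeneous linear agents with disturbances can be steered to the solution of a resource allocation problem when each cost gradient is measured only at the current output. The controllers are linear and time-invariant, have any order, may use the agents' states, and treat all $m$ resources alike. For smooth strongly convex costs with condition number $\kappa\geq 8$, we attach to each transmission zero $\zeta$ the positive root $r$ of $\kappa r^2(r+\re\zeta)=|\zeta|^3$. For every $m$, under standard regulation assumptions and with a large enough communication gain, a distributed embedded controller attains the smallest of these roots as its exponential rate, up to a factor proportional to the number of zeros per agent. For $m\geq 6$, no controller of the class, even a centralized one, exceeds this root by more than an absolute factor. Thus, if $m\geq6$ and the rightmost zeros lie on the imaginary axis, the optimal rate is of order $\kappa^{-1/3}$, although we show that it is of order $\kappa^{-1/4}$ on quadratic costs. For such agents and $m\leq 5$, we prove only that the optimal rate lies between these two orders.

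{\noindent\bf Keywords}: optimal steady-state regulation, real-time gradient, convergence rate, transmission zeros, embedded control

\section{Introduction}

Many coordination tasks require a network of physical agents to settle at the solution of an optimization problem whose data are spread over the network. Resource allocation is a basic example \cite{yi}. Tang \cite{tang} solved it for high-order linear agents with disturbances by the embedded approach of \cite{tdh}, in which a signal generator computes the optimum and a local tracker follows it. When the agents know their cost functions, the generator is independent of the physical dynamics and can run as fast as desired.

Often, however, an agent can only measure the real-time gradient, that is, the gradient at its current output. Its dynamics are then inside the optimization loop. This case was treated in \cite{tang} by high gain, for minimum-phase agents. Other plants can be handled by passivity \cite{tangyi} or by the methods of feedback optimization \cite{lawrence,hauswirth}, where time-scale separation typically certifies a rate of order $1/\kappa$ for costs of condition number $\kappa$. In this paper, we ask what the best possible rate is for given agents, and how to reach it in a distributed way.

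In static optimization, the best rate is of order $\kappa^{-1/2}$ and quadratic costs are already the hardest, up to a constant \cite{nesterov}. For optimization through a dynamic plant, controllers with certified rates can be computed from matrix inequalities \cite{se,miller} based on Zames--Falb multipliers \cite{zf,lrp}. Limits valid for all linear algorithms have been obtained from quadratic costs and Tannenbaum's gain margin theory \cite{tannenbaum,ups,wu}, and interpolation has also been used for design under equality constraints \cite{ozaslan}. We show that quadratic costs can predict the wrong exponent once a plant is in the loop. This happens for agents with undamped zeros, such as flexible structures with collocated force and position.

A gap between quadratic and general convex costs is known for particular methods, notably the heavy-ball method \cite{gtd}. That gap is closed, up to a constant, by changing the method. The gap found here holds for linear time-invariant controllers of every order. To our knowledge, neither such a gap nor the exponent $1/3$ has appeared before. For controllers that treat all $m$ resources alike and for $\kappa\geq 8$, the contributions are as follows.
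\begin{itemize}
\item We prove a speed limit given by a cubic equation in each zero of the agents. If $m\geq 6$, any controller that exceeds it on quadratic costs has a permanent oscillation for some infinitely differentiable strongly convex cost (Theorem \ref{thm:limit}). The main tool is a phase inequality at three resonant frequencies.
\item For every $m$, including the scalar setting of \cite{tang}, we give an explicit distributed state-feedback controller that rejects the disturbances and reaches this limit up to a factor $O(n)$, where $n$ bounds the number of zeros per agent (Theorem \ref{thm:design}). It needs a large communication gain, but no minimum-phase condition. The factor does not depend on the location of the zeros, the number of agents, or the graph.
\end{itemize}
Together they determine the optimal rate up to this factor for $m\geq6$ (Theorem \ref{thm:main}). For $m\leq5$, the exact exponent for undamped zeros is left open.

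Section \ref{sec:form} states the problem, and Section \ref{sec:conv} converts it into conditions on one scalar transfer function. The speed limit is proved in Section \ref{sec:limit} and the controller is built in Section \ref{sec:design}. Sections \ref{sec:ex} and \ref{sec:con} contain examples and conclusions.

\textsl{Notations:} The imaginary unit is $\jj$, and $\arg$ and $\log$ are principal branches. A real rational function is \emph{stable} if it is proper and its poles have negative real parts. It acts on signals with zero initial state unless stated otherwise. We write $\langle a,b\rangle_T=\int_0^Ta^\top b\,dt$ and $\|a\|_T^2=\langle a,a\rangle_T$, and $\mathcal L_2$ is the space of square integrable signals on $[0,\infty)$. We identify $\C^3$ with $\R^6$ through $\langle a,b\rangle=\re\sum_k a_k\bar b_k$.

\section{Problem formulation}\label{sec:form}

Consider $N\geq2$ agents
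\begin{align}\label{agent}
\dot x_i=A_ix_i+B_iu_i+E_iw_i,\qquad y_i=C_ix_i,\qquad \dot w_i=S_iw_i,
\end{align}
where $(C_i,A_i,B_i)$ is a minimal single-input single-output triple and $(E_i,S_i)$ is observable. There are $m$ resources, and each agent has one copy of these dynamics per resource. Thus $u_i,y_i\in\R^m$, and a factor $\otimes I_m$ is understood in all system and controller matrices. The model of \cite{tang} is the case $m=1$.

The outputs should converge to the solution $y^*$ of
\begin{align}\label{opt}
\mbox{minimize}\quad\sum\nolimits_{i=1}^Nf_i(y_i)\qquad\mbox{subject to}\quad\sum\nolimits_{i=1}^Ny_i=\sum\nolimits_{i=1}^Nd_i .
\end{align}
Agent $i$ knows $d_i$ and measures $x_i$ and $g_i=\nabla f_i(y_i)$. It communicates over an undirected graph with weights $a_{ij}$ and Laplacian $L$. We keep the assumptions of \cite{tang}.

\begin{ass}\label{a1}
The graph is connected.
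\end{ass}
\begin{ass}\label{a2}
Each $f_i$ belongs to the class $\F$ of twice continuously differentiable functions on $\R^m$ with $I\preceq\nabla^2f\preceq\kappa I$.
\end{ass}
\begin{ass}\label{a3}
For each $i$, there are matrices $X_{i1},U_{i1},X_{i2},U_{i2}$ with
\begin{gather*}
X_{i1}S_i=A_iX_{i1}+B_iU_{i1}+E_i,\qquad C_iX_{i1}=0,\\
A_iX_{i2}+B_iU_{i2}=0,\qquad C_iX_{i2}=1 .
\end{gather*}
\end{ass}
The lower Hessian bound is normalized to one by scaling the costs. Let $\Q\subset\F$ be the subclass of quadratic polynomials. The \emph{zeros} of agent $i$ are the finite zeros of $C_i(sI-A_i)^{-1}B_i$. By Assumption \ref{a3} they are nonzero, and $(X_{i2},U_{i2})$ is unique. Let $n\geq1$ bound the number of zeros of each agent, counted with multiplicity.

A \emph{linear regulator} is a controller of any finite order of the form
\begin{align}\label{reg}
\dot\chi=A_c\chi+B_c\col(x,g,d,w),\qquad u=C_c\chi+D_c\col(x,g,d,w),
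\end{align}
where $x,g,d,w,u$ stack the variables of all agents. Its matrices may depend on $\kappa$, the graph and the agents' models, but not on the costs or on $d$. By our convention it acts in the same way on each resource, as is usual for first-order methods \cite{lrp}. It may be centralized and may measure the disturbances, although our design uses neither freedom.

For $\mathcal C\in\{\F,\Q\}$, a regulator \emph{has rate $\alpha>0$ on $\mathcal C$} if
\begin{align*}
x_i(t)-X_{i1}w_i(t)-X_{i2}y_i^*=O(e^{-\alpha t}),\qquad i=1,\dots,N,
\end{align*}
for all $f_1,\dots,f_N\in\mathcal C$, all $d$ and all initial states. The implied constant may depend on these data. In particular, $y_i-y_i^*=O(e^{-\alpha t})$. Our problem is to determine the supremum $\alpha^*_{\mathcal C}$ of the rates of linear regulators on $\mathcal C$.

For $\zeta\neq0$, let $r_\F(\zeta)$ and $r_\Q(\zeta)$ be the unique solutions $r>\max\{0,-\re\zeta\}$ of
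\begin{align}\label{roots}
\kappa r^2(r+\re\zeta)=|\zeta|^3\qquad\mbox{and}\qquad\kappa r^2(r+\re\zeta)^2=|\zeta|^4,
\end{align}
respectively. Let $r_{\mathcal C}$ be the minimum of $r_{\mathcal C}(\zeta)$ over all zeros of all agents, with $r_{\mathcal C}=\infty$ if there are none.

\section{Loop Transformation and Problem Conversion}\label{sec:conv}

Fix a linear regulator with rate $\alpha$ on $\Q$, and fix an agent $i$. Take $d=0$, $w=0$ and $f_j(y)=\frac12\|y\|^2$ for $j\neq i$. Introduce
\begin{align}\label{pq}
p=\nabla f_i(y_i)-y_i,\qquad q=\kappa y_i-\nabla f_i(y_i)=(\kappa-1)y_i-p .
\end{align}
The closed loop has the form
\begin{align}\label{lure}
\dot X=\mathsf AX+\mathsf Bp,\qquad x=\mathsf CX .
\end{align}
The unobservable part of $(\mathsf C,\mathsf A)$ affects neither $x$ nor $p$, so we remove it. Every solution of the reduced loop comes from a solution of the full loop with the same $x$. For $f_i(y)=\frac12\|y\|^2$ we have $p=0$ and $y^*=0$. Hence all eigenvalues of the reduced $\mathsf A$ have real part at most $-\alpha$.

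Let $G$ be the scalar transfer function of \eqref{lure} from $p$ to $y_i$, and put
\begin{align*}
H(s)=1-(\kappa-1)G(s).
\end{align*}
Then $-H$ is the transfer function from $p$ to $q$. It is real rational and analytic in $\re s>-\alpha$, and $H(\infty)=1$. The first lemma follows the gain margin argument of \cite{tannenbaum,ups,wu}.

\begin{lem}\label{lem:H}
The function $H$ has the following properties.
\begin{itemize}
\item[(a)] $H(0)\geq(\kappa+1)/2$.
\item[(b)] Every zero $\zeta$ of agent $i$ with $\re\zeta>-\alpha$ is a zero of $H-1$, with at least the same multiplicity.
\item[(c)] $H(s)\notin(-\infty,0]$ for $\re s>-\alpha$.
\end{itemize}
\end{lem}
\pb
(a) For $f_i(y)=\frac12\|y\|^2+c^\top y$, we have $p\equiv c$ and $y_i^*=-\frac{N-1}{N}c$. Thus $G(0)=-\frac{N-1}N\leq-\frac12$.

(b) Let $T_x$ and $T_u$ be the transfer functions from $p$ to $x_i$ and $u_i$. The first is analytic in $\re s>-\alpha$, and so is the second because $B_iT_u=(sI-A_i)T_x$. Choose $K$ so that the eigenvalues of $A_i+B_iK$ have real parts below $-\alpha$. Then
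$G=C_i(sI-A_i-B_iK)^{-1}B_i\,(T_u-KT_x)$.
State feedback does not change the numerator of the first factor, which proves (b).

(c) Suppose $H(s_0)=-c\leq0$ with $\re s_0>-\alpha$. Take $f_i(y)=\frac h2\|y\|^2$ with $h=1+\frac{\kappa-1}{1+c}\in(1,\kappa]$. Then $p=(h-1)y_i$ and $(h-1)G(s_0)=1$. So the real part of $(s_0I-\mathsf A)^{-1}\mathsf Be^{s_0t}$, placed in one resource, solves the closed loop. Its output $G(s_0)\re e^{s_0t}$ is not $O(e^{-\alpha t})$, a contradiction.
\pe

By (c), the phase $\theta(\omega)=\arg H(\jj\omega)$ is an odd function with values in $(-\pi,\pi)$. Nonquadratic costs restrict it further, because they can couple three oscillations whose frequencies sum to zero. Let
\begin{align*}
\mathbb T=\{\operatorname{diag}(e^{\jj\vartheta_1},e^{\jj\vartheta_2},e^{\jj\vartheta_3}):\ \vartheta_k\in\R,\ \vartheta_1+\vartheta_2+\vartheta_3=0\}.
\end{align*}

\begin{lem}\label{lem:pot}
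Let $c_1,c_2,c_3$ be nonzero complex numbers with arguments $\gamma_k>0$ and $\gamma_1+\gamma_2+\gamma_3<\pi$. Then there are a $\mathbb T$-invariant convex $C^\infty$ function $\psi\colon\C^3\to\R$ and a point $q^0$ with nonzero entries such that $(\nabla\psi(q^0))_k=c_kq_k^0$ for $k=1,2,3$.
\end{lem}
\pb
Choose $\gamma_k'>\gamma_k$ with sum $\pi$, and put $s_k=\sin\gamma_k'$. Let $a=\col(s_2s_3,s_3s_1,s_1s_2)$ and $b_k=e^{-\jj\gamma'_k}$. For $R\in\mathbb T$, the angles $\varphi_k=\vartheta_k+\gamma_k'$ sum to $\pi$, and $\langle Ra,b\rangle=\sum_ka_k\cos\varphi_k$. Expanding the right side gives the identity
\begin{align*}
s_1^2+s_2^2+s_3^2-2\langle Ra,b\rangle=|s_1-s_2e^{\jj\varphi_3}-s_3e^{-\jj\varphi_2}|^2,
\end{align*}
which underlies Wolstenholme's classical inequality for triangles. The right side vanishes at $R=I$, since $s_1=\sin(\gamma_2'+\gamma_3')$. Hence $\langle Ra,b\rangle\leq\langle a,b\rangle$ for all $R\in\mathbb T$.

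The function $\psi_0(q)=\max_{R\in\mathbb T}\langle Ra,q\rangle$ is convex and $\mathbb T$-invariant. At $b'=b+\e a$ with $\e>0$, the maximum is attained only when $Ra=a$. So $\psi_0$ is differentiable at $b'$ with gradient $a$. We take $\e$ so small that $\arg(a_k/b_k')\in(\gamma_k,\pi)$ for each $k$.

Let $\psi_1$ be the convolution of $\psi_0$ with a nonnegative radial mollifier. It is smooth, convex and $\mathbb T$-invariant. The subdifferential of a convex function is continuous at a point of differentiability, so $\nabla\psi_1(b')\to a$ as the support of the mollifier shrinks. We may therefore assume that $c_k'=(\nabla\psi_1(b'))_k/b_k'$ has its argument in $(\gamma_k,\pi)$.

As $t$ increases from $0$ to $\infty$, $\arg(c_k'+t)$ decreases continuously to $0$. Hence there are $t_k,D_k>0$ with $D_k^2(c_k'+t_k)=c_k$. With $D=\operatorname{diag}(D_1,D_2,D_3)$, take
\begin{align*}
\psi(q)=\psi_1(Dq)+\tfrac12\sum\nolimits_kt_kD_k^2|q_k|^2,\qquad q^0=D^{-1}b' .
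\end{align*}
Then $(\nabla\psi(q^0))_k=D_k^2(c_k'+t_k)q^0_k=c_kq_k^0$.
\pe

\begin{lem}\label{lem:phase}
Let $m\geq6$. Suppose that the inequality
\begin{align}\label{phase}
|\theta(\omega_1)+\theta(\omega_2)+\theta(\omega_3)|\leq2\pi
\end{align}
fails for some real $\omega_k$ with $\omega_1+\omega_2+\omega_3=0$. Then, for some $f_i\in\F\cap C^\infty$, the closed loop has a solution along which $y_i$ is a nonconstant sum of three sinusoids.
\end{lem}
\pb
Changing all signs if necessary, assume that the sum exceeds $2\pi$. Then each $\theta(\omega_k)$ lies in $(0,\pi)$, so $\omega_k\neq0$. The numbers $c_k=-1/H(\jj\omega_k)$ have arguments $\pi-\theta(\omega_k)>0$ with sum less than $\pi$. Take $\psi$ and $q^0$ from Lemma \ref{lem:pot}. If $m>6$, let $\psi$ be independent of the other coordinates and keep all signals zero in them. Define
\begin{align*}
f_i(y)=\frac12\|y\|^2+\frac1{\kappa-1}\min_q\Big\{\psi(q)+\frac12\|(\kappa-1)y-q\|^2\Big\}.
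\end{align*}
The minimizer is the unique solution of $q+\nabla\psi(q)=(\kappa-1)y$, and it is smooth in $y$. With $\Psi=\nabla^2\psi(q)\succeq0$,
\begin{align*}
\nabla f_i(y)=y+\nabla\psi(q),\qquad\nabla^2f_i(y)=I+(\kappa-1)\Psi(I+\Psi)^{-1}.
\end{align*}
Thus $f_i\in\F\cap C^\infty$, and the feedback \eqref{pq} is equivalent to $p=\nabla\psi(q)$.

Set $q_k(t)=q_k^0e^{\jj\omega_kt}$. Since $\operatorname{diag}(e^{\jj\omega_kt})\in\mathbb T$, invariance shows that $p(t)=\nabla\psi(q(t))$ has entries $p_k=c_kq_k$. In the $k$th complex coordinate, put $X_k=(\jj\omega_kI-\mathsf A)^{-1}\mathsf Bp_k$. This solves \eqref{lure} and produces the signal $-H(\jj\omega_k)p_k=q_k$, so it solves the closed loop. The $k$th coordinate of $y_i$ is $(1+c_k)q_k^0e^{\jj\omega_kt}/(\kappa-1)$, which is not constant.
\pe

\begin{rem}
Phase limitations of Zames--Falb multipliers at two rationally related frequencies are given in \cite{hcz}. Cycles and spirals in higher dimension have been used to construct bad nonlinearities in \cite{ks,gtd,ps}, and Lemma \ref{lem:phase} builds on that idea. What we need from \eqref{phase} is that it is linear in $\log H$ and holds for all resonant triples in a fixed dimension. It can therefore be carried into the half-plane by the maximum principle.
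\end{rem}

\section{Speed Limit with Real-time Gradients}\label{sec:limit}

We use the Schwarz--Pick lemma in the following form. If $F$ is analytic with $\re F>0$ in $\re s>-c$, and $s_1,s_2$ lie in this half-plane, then $|F(s_1)-F(s_2)|\leq\varrho\,|F(s_1)+\overline{F(s_2)}|$ with $\varrho=|s_1-s_2|/|s_1+\bar s_2+2c|$. Consequently,
\begin{align}\label{sp}
\frac{|F(s_1)|}{|F(s_2)|}\leq\frac{1+\varrho}{1-\varrho}.
\end{align}
When $\im s_1=\im s_2$, the right side is the ratio of the larger to the smaller of $\re s_1+c$ and $\re s_2+c$.

\begin{thm}\label{thm:limit}
Suppose Assumption \ref{a3} holds and $\kappa\geq8$. Let a linear regulator \eqref{reg} have rate $\alpha$ on $\Q$.
\begin{itemize}
\item[(i)] For every $m$, $\alpha<25\,r_\Q$.
\item[(ii)] If $m\geq6$ and $\alpha\geq25\,r_\F$, then there are costs in $\F\cap C^\infty$ and an initial state for which the outputs do not converge, even with $d=0$ and $w=0$.
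\end{itemize}
\end{thm}
\pb
Let $\zeta=\sigma+\jj\omega$ be a zero of some agent $i$ with $\sigma>-\alpha$. Let $H$ be as in Section \ref{sec:conv}, and write $a=\alpha+\sigma>0$ and $b=|\zeta|$. By Lemma \ref{lem:H}(c), inequality \eqref{sp} applies to $\sqrt H$ with $c=\alpha$ or $c=0$.

First take $c=\alpha$ and the points $0$ and $\zeta$, so that $\varrho=b/|\zeta+2\alpha|$. If $\alpha\geq2b$, then $\varrho\leq1/3$ and $H(0)\leq4H(\zeta)=4$, contrary to Lemma \ref{lem:H}(a). Hence $\alpha<2b$, and
\begin{align*}
\sqrt{\kappa/2}\leq\sqrt{H(0)}\leq\frac{(|\zeta+2\alpha|+b)^2}{4\alpha a}\leq\frac{(b+\alpha)^2}{\alpha a}\leq\frac{9b^2}{\alpha a}.
\end{align*}
That is,
\begin{align}\label{quad}
\kappa\alpha^2a^2\leq162\,b^4 .
\end{align}
If $\alpha\geq25\,r_\Q(\zeta)$ for some zero $\zeta$, then $\sigma>-\alpha$ and \eqref{roots} gives $\kappa\alpha^2a^2\geq625\,b^4$. This proves (i).

For (ii), choose $\zeta$ with $\alpha\geq25\,r_\F(\zeta)$. Since $r_\F(\zeta)>-\sigma$, we have
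\begin{align}\label{contra}
\alpha/a\leq25/24,\qquad\kappa\alpha^2a\geq625\,b^3 .
\end{align}
Comparing with \eqref{quad} gives $a<b$. By Lemma \ref{lem:phase}, it suffices to show that \eqref{phase} cannot hold for all triples with zero sum. Suppose that it does, and define
\begin{align*}
\Phi(s)=\log H(s+\jj\omega)+\log H(s-\jj\omega)-\log H(2s).
\end{align*}
This function is analytic on the closed right half-plane, tends to $0$ at infinity, and is real on the positive real axis. On the imaginary axis,
\begin{align*}
\im\Phi(\jj\omega')=\theta(\omega'+\omega)+\theta(\omega'-\omega)+\theta(-2\omega'),
\end{align*}
and these three frequencies sum to zero. By \eqref{phase} and the maximum principle, $|\im\Phi|<2\pi$ in $\re s>0$. Applying \eqref{sp} with $c=0$ to $e^{\Phi/4}$ and to $\sqrt H$ gives
\begin{align*}
\frac{|H(b+\jj\omega)|^2}{H(2b)}\cdot\frac{H(2a)}{|H(a+\jj\omega)|^2}\leq\Big(\frac ba\Big)^4,\qquad\frac{H(2a)}{H(2b)}\leq\Big(\frac ba\Big)^2 .
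\end{align*}
Multiplying these and taking the square root yields
\begin{align}\label{cube}
H(2a)\leq\Big(\frac ba\Big)^3\,|H(a+\jj\omega)|\,\frac{H(2b)}{|H(b+\jj\omega)|}.
\end{align}

We now use \eqref{sp} for $\sqrt H$ three more times. With $c=\alpha$ and $H(\zeta)=1$,
\begin{align*}
H(0)\leq\Big(\frac{2a+\alpha}{\alpha}\Big)^2H(2a),\qquad|H(a+\jj\omega)|\leq\Big(\frac{a+\alpha}{a}\Big)^2 .
\end{align*}
With $c=0$, the points $2b$ and $b+\jj\omega$ have $\varrho^2=(b^2+\omega^2)/(9b^2+\omega^2)\leq1/5$. So the last fraction in \eqref{cube} is at most $(\sqrt5+1)^2/(\sqrt5-1)^2<7$. Altogether,
\begin{align*}
\frac\kappa2\leq H(0)\leq7\Big(1+\frac\alpha a\Big)^2\Big(2+\frac\alpha a\Big)^2\frac{b^3}{\alpha^2a}\leq273\,\frac{b^3}{\alpha^2a},
\end{align*}
where we used $\alpha/a\leq25/24$. Thus $\kappa\alpha^2a\leq546\,b^3$, which contradicts \eqref{contra}.
\pe

\begin{rem}
The resulting bounds on $\alpha$ also cover some nonlinear controllers. Let $d=0$ and $w=0$, and consider a time-invariant $C^1$ controller that vanishes at the origin and has a linearization of the form \eqref{reg}. Put $\mu=\|x(0)\|+\|\chi(0)\|+\sum_j\|\nabla f_j(0)\|$. Suppose that $\|x_i(t)-X_{i2}y_i^*\|\leq K\mu e^{-\alpha t}$ for all $i$ whenever $\mu\leq\mu_0$, with the same $K$ and $\mu_0>0$ for all costs in $\F$. Replace $f_j$ by $\e^2f_j(\cdot/\e)\in\F$ and scale the initial state by $\e$. As $\e\to0$, the trajectories divided by $\e$ converge on bounded intervals to those of the loop with the linearized controller. That controller therefore has rate $\alpha$ on $\F$ for $d=0$ and $w=0$, which is all that our proof uses. Time-varying controllers are not covered, and they are known to evade some limits caused by zeros \cite{kpt}.
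\end{rem}

\section{Solvability at the Optimal Rate by Embedded Control}\label{sec:design}

We keep the generator, tracker and disturbance observer structure of \cite{tang}, and insert local filters. They make each agent, together with its unknown cost, strictly passive at rate $\alpha$ from its price $\lambda_i$ to its reference $z_i$. For this reason heterogeneous agents can be designed separately.

The next lemma is a form of the exponentially weighted Zames--Falb inequality \cite{zf,lrp,hs}. We include its proof for completeness.

\begin{lem}\label{lem:zf}
Let $f\in\F$, $y^*\in\R^m$ and $\alpha>0$, and let $y(t)$ be continuous. Put $\tilde y=y-y^*$, $\tilde p=\nabla f(y)-\nabla f(y^*)-\tilde y$ and $\tilde q=(\kappa-1)\tilde y-\tilde p$. Let $\hat y,\hat p,\hat q$ be these signals multiplied by $e^{\alpha t}$. Then $\langle\hat p,M\hat q\rangle_T\geq0$ for all $T$ in each of the following cases.
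\begin{itemize}
\item[(a)] $M$ is a nonnegative combination of $1$ and functions $\frac{s+\alpha}{s+\rho}$ with $\rho>\alpha$.
\item[(b)] $f\in\Q$, and $M$ is stable with $\re M\geq0$ on the imaginary axis.
\end{itemize}
\end{lem}
\pb
(a) The function $\phi(y)=f(y)-f(y^*)-\nabla f(y^*)^\top\tilde y-\frac12\|\tilde y\|^2$ is convex, and its gradient $\tilde p$ is $(\kappa-1)$-Lipschitz. By \cite[Theorem 2.1.5]{nesterov}, any two points $y,y'$ satisfy
\begin{align*}
\phi(y')\geq\phi(y)+\tilde p^\top(y'-y)+\frac{\|\tilde p'-\tilde p\|^2}{2(\kappa-1)},
\end{align*}
where primes denote values at $y'$. With $F=(\kappa-1)\phi-\frac12\|\tilde p\|^2$, this reads $\tilde p^\top(\tilde q-\tilde q')\geq F-F'$. Taking either point equal to $y^*$ gives $\tilde p^\top\tilde q\geq F\geq0$. This settles the case $M=1$.

For $M=\frac{s+\alpha}{s+\rho}$, put $h(t)=(\rho-\alpha)e^{-(\rho+\alpha)t}$. Then $\int_0^\infty h(t)\,dt\leq\int_0^\infty h(t)e^{2\alpha t}dt=1$. Setting $y(t)=y^*$ for $t<0$, we obtain
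\begin{align*}
e^{-2\alpha t}\hat p(t)^\top(M\hat q)(t)&=\tilde p(t)^\top\Big[\tilde q(t)-\int_0^\infty h(t')\tilde q(t-t')\,dt'\Big]\\
&\geq F(t)-\int_0^\infty h(t')F(t-t')\,dt' .
\end{align*}
Multiply by $e^{2\alpha t}$ and integrate over $[0,T]$. The result is nonnegative because $\int_0^Te^{2\alpha t}F(t-t')\,dt\leq e^{2\alpha t'}\int_0^Te^{2\alpha t}F(t)\,dt$.

(b) Let $Q$ be the Hessian and $\Gamma=[(Q-I)(\kappa I-Q)]^{1/2}$. Then $\langle\hat p,M\hat q\rangle_T=\langle\Gamma\hat y,M\Gamma\hat y\rangle_T$, which is nonnegative by causality and Parseval's identity.
\pe

We next construct the filters of one agent.

\begin{lem}\label{lem:filter}
Let $\kappa\geq8$, $\mathcal C\in\{\F,\Q\}$ and $0<\alpha\leq r_{\mathcal C}/(60n)$. Consider an agent of relative degree $\nu$ with no zero on the line $\re s=-\alpha$. There are stable functions $M,Z,W$ and a number $\delta>0$ with the following properties.
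\begin{itemize}
\item[(a)] $W$ has relative degree $\nu$. Every zero of the agent in $\re s>-\alpha$ is a zero of $W(s+\alpha)$, with at least the same multiplicity.
\item[(b)] $(\kappa-1)M(\alpha)=W(\alpha)$ and $Z(\alpha)=1$.
\item[(c)] On the imaginary axis, $\re M\geq\delta$, $\re Z\geq\delta$ and
$(\re M-\delta)(\re Z-\delta)\geq\frac14|1-W|^2$.
\item[(d)] If $\mathcal C=\F$, then $M$ has the form in Lemma \ref{lem:zf}(a).
\end{itemize}
\end{lem}
\pb
\emph{Step 1: an all-pass factor.} List the zeros with $\re\zeta>-\alpha$ and $\im\zeta\geq0$, with multiplicity, as $\zeta_1,\dots,\zeta_J$, where $J\leq n$. Put $\sigma_k=\alpha+\re\zeta_k$, $\rho_k=|\alpha+\zeta_k|$ and
\begin{align*}
\Delta_k(s)=\frac{4\sigma_ks}{s^2+2\sigma_ks+\rho_k^2},\qquad\Pi=\prod_{k=1}^J(1-\Delta_k),\qquad W^0=\Pi(2-\Pi).
\end{align*}
The factor $1-\Delta_k$ vanishes at $\alpha+\zeta_k$ and $\alpha+\bar\zeta_k$. Its modulus is at most one in the right half-plane and equals one on the imaginary axis. Hence $|1-\Pi|\leq\sum_k|\Delta_k|$ in the closed right half-plane, and on the axis
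\begin{align}\label{allpass}
|\Delta_k|^2=2\re\Delta_k,\qquad|1-W^0|=|1-\Pi|^2=2\re(1-\Pi).
\end{align}

Define $\tau=\sum_k\sigma_k/\rho_k^2$ and $\bar\tau=\sum_k(\sigma_k/\rho_k^3)^{1/2}$. Since $\sigma_k\leq\rho_k$, we have $\tau\leq\bar\tau$. By \eqref{roots}, $r_{\mathcal C}(\zeta)<2|\zeta|$. So $\alpha\leq|\zeta_k|/30$ and $\rho_k\geq\frac{29}{30}|\zeta_k|>\alpha$. Also by \eqref{roots},
\begin{align*}
\alpha\sigma_k\leq\frac{|\zeta_k|^2}{60n\sqrt\kappa}\quad\mbox{if }\mathcal C=\Q,\qquad\alpha\sqrt{\sigma_k}\leq\frac{|\zeta_k|^{3/2}}{60n\sqrt\kappa}\quad\mbox{if }\mathcal C=\F .
\end{align*}
Summing over $k$ gives
\begin{align}\label{tau}
\alpha\tau\leq\frac1{56\sqrt\kappa}\quad\mbox{in both cases},\qquad\alpha\bar\tau\leq\frac1{56\sqrt\kappa}\quad\mbox{if }\mathcal C=\F .
\end{align}
In particular, $0\leq1-\Pi(\alpha)\leq4\alpha\tau$ and $W^0(\alpha)=1-(1-\Pi(\alpha))^2>0.99$.

\emph{Step 2: the basic filters.} We construct stable $M^0,Z^0$, with nonnegative real parts on the axis, such that
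\begin{align}\label{basic}
\sqrt{\re M^0\,\re Z^0}\geq\tfrac12|1-W^0|\ \mbox{ on the axis},\qquad(\kappa-1)M^0(\alpha)Z^0(\alpha)<W^0(\alpha).
\end{align}
If $J=0$, take $M^0=Z^0=0$. If $\mathcal C=\Q$, take $M^0=Z^0=1-\Pi$, and \eqref{basic} follows from \eqref{allpass} and \eqref{tau}.

Now let $\mathcal C=\F$ and $J\geq1$. Put $\rho_0=3/(8\tau)>\alpha$ and $\Delta_0=s/(s+\rho_0)$. For $k=0,\dots,J$, put
\begin{align*}
\Lambda_k(s)=\frac{s+\alpha}{s+\rho_k},\qquad\mu_k(\omega)=\sqrt{\re\Lambda_k(\jj\omega)\,\re\Delta_k(\jj\omega)} .
\end{align*}
We have $\re\Lambda_k(\jj\omega)\geq\omega^2/(\omega^2+\rho_k^2)$, and so $\mu_0\geq\omega^2/(\omega^2+\rho_0^2)$. Let $k\geq1$. If $|\omega|\leq\rho_k/2$, then $|\Delta_k|\leq\frac{16}3|\omega|\sigma_k/\rho_k^2$. Otherwise $\re\Lambda_k\geq1/5$, and \eqref{allpass} gives $|\Delta_k|\leq\sqrt{10}\,\mu_k$. Therefore
\begin{align*}
|1-\Pi(\jj\omega)|\leq\min\Big\{2,\ \frac{2|\omega|}{\rho_0}+\sqrt{10}\sum_{k=1}^J\mu_k\Big\}.
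\end{align*}
The map $t\mapsto\frac12\min\{2,t\}^2$ is $2$-Lipschitz on $[0,\infty)$. It follows that
\begin{align*}
\frac12|1-W^0|\leq2\min\Big\{1,\frac{\omega^2}{\rho_0^2}\Big\}+2\sqrt{10}\sum_{k=1}^J\mu_k\leq7\sum_{k=0}^J\mu_k .
\end{align*}
With $t_k=\sqrt{\Delta_k(\alpha)/\Lambda_k(\alpha)}$, define
\begin{align*}
M^0=7\sum_{k=0}^Jt_k\Lambda_k,\qquad Z^0=7\sum_{k=0}^Jt_k^{-1}\Delta_k .
\end{align*}
The first part of \eqref{basic} follows from the Cauchy--Schwarz inequality. For the second, note that $\Lambda_k(\alpha)\leq2\alpha/\rho_k$, that $\Delta_0(\alpha)\leq\alpha/\rho_0$, and that $\Delta_k(\alpha)\leq4\alpha\sigma_k/\rho_k^2$ for $k\geq1$. Thus
\begin{align*}
M^0(\alpha)=Z^0(\alpha)=7\sum_{k=0}^J\sqrt{\Lambda_k(\alpha)\Delta_k(\alpha)}\leq7\Big(\frac{8\sqrt2}3\,\alpha\tau+\sqrt8\,\alpha\bar\tau\Big)\leq\frac{47}{56\sqrt\kappa},
\end{align*}
and $(47/56)^2<0.99$.

\emph{Step 3: roll-off and normalization.} For $\delta_1,\e>0$, put $R=\e s/(1+\e s)$ and
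\begin{align*}
W=\frac{W^0}{(1+\e s)^\nu},\qquad M^1=M^0+2\delta_1,\qquad Z^1=Z^0+\delta_1+\frac{9\nu^2}{4\delta_1}R .
\end{align*}
Property (a) holds by Step 1 and $W^0(\infty)=1$. On the axis, $|W^0|\leq3$, $\re R=|R|^2$ and $|1-(1+\e s)^{-\nu}|\leq\nu|R|$. By the Cauchy--Schwarz inequality,
\begin{align*}
\sqrt{(\re M^1-\delta_1)(\re Z^1-\delta_1)}\geq\tfrac12|1-W^0|+\tfrac{3}2\nu|R|\geq\tfrac12|1-W| .
\end{align*}
Choose first $\delta_1$ and then $\e$ so small that $(\kappa-1)M^1(\alpha)Z^1(\alpha)<W(\alpha)$. Put $c=W(\alpha)/((\kappa-1)M^1(\alpha))$, so that $Z^1(\alpha)/c<1$. Then
\begin{align*}
M=cM^1,\qquad Z=Z^1/c+1-Z^1(\alpha)/c,\qquad\delta=\delta_1\min\{c,1/c\}
\end{align*}
satisfy (b), (c) and (d).
\pe

Let $M_i,Z_i,W_i$ be these filters for agent $i$, all with the same $\alpha$. By (c) and the minimum principle, $1/M_i$ and $1/Z_i$ are stable. Choose $K_i$ and $\bar L_i$ so that the eigenvalues of $A_i+B_iK_i$ and $S_i-\bar L_iE_i$ have real parts below $-\alpha$. Define
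\begin{align*}
P_i(s)=C_i(sI-A_i-B_iK_i)^{-1}B_i,\qquad V_i(s)=\frac{W_i(s+\alpha)}{(\kappa-1)M_i(s+\alpha)P_i(s)} .
\end{align*}
By (a), $V_i$ is proper and its poles lie in $\re s<-\alpha$. The controller of agent $i$ is
\begin{align}\label{ctrl}
\begin{split}
u_i&=K_i(x_i-X_{i1}\eta_i)+U_{i1}\eta_i+V_i(s)z_i,\qquad\eta_i=\bar\eta_i+\bar L_ix_i,\\
\dot{\bar\eta}_i&=(S_i-\bar L_iE_i)\eta_i-\bar L_i(A_ix_i+B_iu_i),\\
z_i&=Z_i(s+\alpha)^{-1}\,[\lambda_i+y_i-\nabla f_i(y_i)],\\
\dot\lambda_i&=\beta\Big[d_i-z_i-\sum\nolimits_ja_{ij}(\lambda_i-\lambda_j+v_i-v_j)\Big],\\
\dot v_i&=\beta\sum\nolimits_ja_{ij}(\lambda_i-\lambda_j).
\end{split}
\end{align}
The two filters are implemented by minimal realizations with arbitrary initial states. The observer and, apart from the gain $\beta$, the last two equations are taken from \cite{tang}.

\begin{thm}\label{thm:design}
Suppose Assumptions \ref{a1}--\ref{a3} hold and $\kappa\geq8$. Let $m\geq1$, $\mathcal C\in\{\F,\Q\}$ and $0<\alpha\leq r_{\mathcal C}/(60n)$, with no zero of any agent on the line $\re s=-\alpha$. Then the distributed linear regulator \eqref{ctrl} has rate $\alpha$ on $\mathcal C$ whenever
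\begin{align}\label{beta}
\beta\geq\max\Big\{\frac{16\alpha}{l_2},\ \frac{2\alpha}\delta\Big(3\bar Z^2+\frac4{l_2^2}\Big)\Big\}.
\end{align}
Here $l_2$ is the smallest positive eigenvalue of $L$, $\delta$ is the smallest of the agents' constants in Lemma \ref{lem:filter}, and $\bar Z=\max_i\sup_\omega|Z_i(\jj\omega)|$.
\end{thm}
\pb
The closed loop is globally Lipschitz, so its solutions exist for all $t\geq0$.

\emph{Steady state.} There is a vector $\lambda^*$ with $\nabla f_i(y_i^*)=\lambda^*$ for all $i$. By Assumption \ref{a1}, there is a $v^*$ with $Lv^*=d-y^*$. Put $\bar x_i=x_i-X_{i1}w_i$ and $\tilde\eta_i=\eta_i-w_i$. Assumption \ref{a3} gives $y_i=C_i\bar x_i$ and
\begin{align*}
\dot{\bar x}_i&=(A_i+B_iK_i)\bar x_i+B_iV_i(s)z_i+B_i(U_{i1}-K_iX_{i1})\tilde\eta_i,\\
\dot{\tilde\eta}_i&=(S_i-\bar L_iE_i)\tilde\eta_i .
\end{align*}
By Lemma \ref{lem:filter}(b), $P_i(0)V_i(0)=1$ and $Z_i(\alpha)=1$. So in these coordinates there is an equilibrium with $\tilde\eta_i=0$, $z_i=y_i=y_i^*$, $\lambda_i=\lambda^*$ and $v=v^*$. By uniqueness of $(X_{i2},U_{i2})$, it has $\bar x_i=X_{i2}y_i^*$. Define $p_i,q_i$ as in \eqref{pq}. A tilde will denote the deviation from this equilibrium, and a hat the deviation multiplied by $e^{\alpha t}$.

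\emph{The agents.} Multiplication by $e^{\alpha t}$ replaces $s$ by $s-\alpha$ in each transfer function. All modes of the tracker, the observer and the two filters lie in $\re s<-\alpha$, and $Z_i$ is stable. Hence there are $e_i,e_i'\in\mathcal L_2$, depending only on the initial deviation, with
\begin{align}\label{io}
\hat y_i=\frac{W_i}{(\kappa-1)M_i}\hat z_i+e_i,\qquad\hat\lambda_i=\hat p_i+Z_i\hat z_i+e_i' .
\end{align}
Since $\hat q_i=(\kappa-1)\hat y_i-\hat p_i$, Lemma \ref{lem:zf} gives
\begin{align*}
0\leq\langle\hat p_i,W_i\hat z_i\rangle_T-\langle\hat p_i,M_i\hat p_i\rangle_T+(\kappa-1)\langle\hat p_i,M_ie_i\rangle_T .
\end{align*}
Combining this with the second equation of \eqref{io}, we get
\begin{align*}
\langle\hat\lambda_i,\hat z_i\rangle_T\geq{}&\langle\hat p_i,M_i\hat p_i\rangle_T+\langle\hat p_i,(1-W_i)\hat z_i\rangle_T+\langle\hat z_i,Z_i\hat z_i\rangle_T\\
&-(\kappa-1)\langle\hat p_i,M_ie_i\rangle_T+\langle e_i',\hat z_i\rangle_T .
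\end{align*}
By causality, the first three terms on the right are unchanged if $\hat p_i$ and $\hat z_i$ are set to zero after time $T$. Parseval's identity and Lemma \ref{lem:filter}(c) then bound their sum from below by $\delta(\|\hat p_i\|_T^2+\|\hat z_i\|_T^2)$. Put $\Sigma_T^2=\|\hat p\|_T^2+\|\hat z\|_T^2$ and sum over $i$. For a constant $c_1$ independent of $T$,
\begin{align}\label{agents}
\langle\hat\lambda,\hat z\rangle_T\geq\delta\Sigma_T^2-c_1\Sigma_T .
\end{align}

\emph{The network.} Expand $\tilde\lambda,\tilde v,\tilde z$ in an orthonormal eigenbasis of $L$. The components $\lambda_l,v_l,z_l$ along an eigenvector with eigenvalue $l$ satisfy
\begin{align*}
\dot\lambda_l=-\beta(l\lambda_l+lv_l+z_l),\qquad\dot v_l=\beta l\lambda_l .
\end{align*}
For $l=0$, the function $\mathcal V_l=\|\lambda_l\|^2/(2\beta)$ satisfies $\dot{\mathcal V}_l+2\alpha\mathcal V_l=-\lambda_l^\top z_l+\frac\alpha\beta\|\lambda_l\|^2$. For $l>0$, put $\e_l=4\alpha/(\beta l)\leq1/4$ and
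\begin{align*}
\mathcal V_l=\frac1{2\beta}\big(\|\lambda_l\|^2+\|v_l\|^2+2\e_l\lambda_l^\top v_l\big).
\end{align*}
Then $0\leq\mathcal V_l\leq(\|\lambda_l\|^2+\|v_l\|^2)/\beta$, and Young's inequality gives
\begin{align*}
\dot{\mathcal V}_l&=-\lambda_l^\top z_l-(1-\e_l)l\|\lambda_l\|^2-\e_l\big(l\|v_l\|^2+l\lambda_l^\top v_l+z_l^\top v_l\big)\\
&\leq-\lambda_l^\top z_l-(1-2\e_l)l\|\lambda_l\|^2-\frac{\e_ll}2\|v_l\|^2+\frac{\e_l}l\|z_l\|^2\\
&\leq-\lambda_l^\top z_l-2\alpha\mathcal V_l+\frac{4\alpha}{\beta l_2^2}\|z_l\|^2 .
\end{align*}
Multiply by $e^{2\alpha t}$, integrate, and sum over the eigenbasis. For a constant $c_2$ independent of $T$,
\begin{align}\label{net}
\langle\hat\lambda,\hat z\rangle_T\leq c_2+\frac\alpha\beta\|\hat\lambda\|_T^2+\frac{4\alpha}{\beta l_2^2}\|\hat z\|_T^2 .
\end{align}

\emph{The interconnection.} Since $\bar Z\geq Z_i(\alpha)=1$, \eqref{io} gives $\|\hat\lambda\|_T^2\leq3\bar Z^2\Sigma_T^2+3\|e'\|_T^2$. By \eqref{beta}, the right side of \eqref{net} is then at most $c_3+\frac\delta2\Sigma_T^2$ with $c_3$ independent of $T$. Together with \eqref{agents}, this gives $\frac\delta2\Sigma_T^2\leq c_1\Sigma_T+c_3$. So $\Sigma_T$ is bounded and $\hat z\in\mathcal L_2$.

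Finally, $e^{\alpha t}(\bar x_i-X_{i2}y_i^*)$ is part of the state of a Hurwitz linear system driven by $\hat z_i\in\mathcal L_2$. It is therefore bounded, which is the claim.
\pe

\begin{rem}
The filters of agent $i$ depend only on its own model, on $\kappa$ and on $\alpha$. The graph enters only through the lower bound \eqref{beta}. No limit is placed on $\beta$, and no claim is made about the size of the transient. The choice $W^0=\Pi(2-\Pi)$ extends the triple momentum method \cite{tm}, which has this structure with $\Pi$ a scaled unit delay and $M^0=Z^0=1-\Pi$. For a general all-pass factor, $1-\Pi$ need not be a valid multiplier on $\F$. Replacing it by the lead terms $\Lambda_k$ changes the second equation in \eqref{roots} into the first.
\end{rem}

Combining the two theorems gives the main result.

\begin{thm}\label{thm:main}
Suppose Assumptions \ref{a1}--\ref{a3} hold and $\kappa\geq8$. Then the optimal rates of linear regulators \eqref{reg} satisfy
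\begin{gather*}
\frac{r_\F}{60n}\leq\alpha_\F^*\leq25\,r_\F\qquad\mbox{for }m\geq6,\\
\frac{r_\Q}{60n}\leq\alpha_\Q^*\leq25\,r_\Q,\qquad\frac{r_\F}{60n}\leq\alpha_\F^*\leq25\,r_\Q\qquad\mbox{for every }m .
\end{gather*}
The lower bounds already hold for the distributed regulators \eqref{ctrl}. If no agent has a zero, every rate is attainable. Otherwise, for fixed agents and $\kappa\to\infty$, the optimal rates have the following orders.
\begin{center}
\begin{tabular}{l|c|c|c}
rightmost zeros & $\alpha^*_\Q$, all $m$ & $\alpha_\F^*$, $m\geq6$ & $\alpha_\F^*$, $m\leq5$\\ \hline
$\re\zeta<0$ & $1$ & $1$ & $1$\\
$\re\zeta=0$ & $\kappa^{-1/4}$ & $\kappa^{-1/3}$ & between $\kappa^{-1/3}$ and $\kappa^{-1/4}$\\
$\re\zeta>0$ & $\kappa^{-1/2}$ & $\kappa^{-1/2}$ & $\kappa^{-1/2}$
\end{tabular}
\end{center}
\end{thm}
\pb
The upper bounds follow from Theorem \ref{thm:limit} and $\Q\subset\F$. The lower bounds follow from Theorem \ref{thm:design}, which excludes only finitely many values of $\alpha$. For the table, let $\kappa\to\infty$ in \eqref{roots}. If $\re\zeta<0$, both roots tend to $|\re\zeta|$. If $\re\zeta=0$, they equal $|\zeta|\kappa^{-1/3}$ and $|\zeta|\kappa^{-1/4}$. If $\re\zeta>0$, both are of order $\kappa^{-1/2}$.
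\pe

\begin{rem}
The factor $1/n$ cannot be removed. Suppose an agent has a real zero $\zeta>0$ of multiplicity $n$. By Lemma \ref{lem:H} and the Schwarz lemma,
\begin{align*}
\frac{\sqrt{H(0)}-1}{\sqrt{H(0)}+1}\leq\Big(\frac{\zeta}{\zeta+2\alpha}\Big)^n .
\end{align*}
Bernoulli's inequality then gives $n\alpha\leq\zeta/(\sqrt{\kappa/2}-1)$, while $r_\F(\zeta)$ and $r_\Q(\zeta)$ are both of order $\zeta/\sqrt\kappa$.
\end{rem}

\section{Examples}\label{sec:ex}

We illustrate the results by two analytical examples.

{\em Example 1}. Let each agent consist of two unit masses joined by a spring, with the force and the output at the same mass:
\begin{align*}
\ddot y_i=\omega_i^2(\xi_i-y_i)+u_i+F_iw_i,\qquad\ddot\xi_i=\omega_i^2(y_i-\xi_i),
\end{align*}
where $\omega_i>0$ and $(F_i,S_i)$ is observable. The transfer function is $(s^2+\omega_i^2)/(s^2(s^2+2\omega_i^2))$. The disturbance is matched and there is no zero at the origin, so Assumption \ref{a3} holds. The zeros $\pm\jj\omega_i$ place these agents outside the real-time gradient theorem of \cite{tang}.

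Here the constant in Theorem \ref{thm:design} can be improved. Let $\underline\omega=\min_i\omega_i$, $\kappa\geq8$ and $\alpha=\underline\omega\kappa^{-1/3}/4$. In Lemma \ref{lem:filter} we have $J=1$, $\sigma_1=\alpha$ and $\rho_1^2=\alpha^2+\omega_i^2$. The denominator of $\Delta_1(\jj\omega)$ has squared modulus at least $\sigma_1^2(\rho_1^2+\omega^2)$, so $\re\Lambda_1\geq|\Delta_1|^2/16$. Hence $M^0=\Lambda_1$ and $Z^0=8\Delta_1$ satisfy the first part of \eqref{basic}. The second part holds because
\begin{align*}
M^0(\alpha)Z^0(\alpha)\leq\frac{64\alpha^3}{\omega_i^3}\leq\frac1\kappa,\qquad W^0(\alpha)\geq1-\frac{16\alpha^4}{\omega_i^4}>1-\frac1\kappa .
\end{align*}
Step 3 and the proof of Theorem \ref{thm:design} apply unchanged. Therefore, on any connected graph,
\begin{align*}
\tfrac14\,\underline\omega\,\kappa^{-1/3}\leq\alpha^*_\F\leq25\,\underline\omega\,\kappa^{-1/3},
\end{align*}
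where the lower bound holds for all $m$ and the upper bound for $m\geq6$. On quadratic costs the rate $\underline\omega\kappa^{-1/4}/120$ is attainable. For $m\geq6$ and sufficiently large $\kappa$, every linear regulator with that rate has a permanent oscillation for some smooth strongly convex cost.

{\em Example 2}. The cube-root regime does not require zeros exactly on the axis. Put $r_0=|\zeta|\kappa^{-1/3}$, so that the first equation in \eqref{roots} reads $r^2(r+\re\zeta)=r_0^3$. If $|\re\zeta|\leq r_0$, evaluating the left side at $\frac34r_0$ and $\frac32r_0$ shows that $\frac34r_0\leq r_\F(\zeta)\leq\frac32r_0$. Thus a zero with $|\re\zeta|=0.01|\zeta|$, on either side of the axis, acts in Theorem \ref{thm:main} like an undamped one for all $8\leq\kappa\leq10^6$.

\section{Conclusions}\label{sec:con}

For linear time-invariant regulators that treat all resources alike, the best rate of optimal steady-state regulation with real-time gradients is governed by the zeros of the agents. With six or more resources and $\kappa\geq8$, it is given by a cubic equation, up to a factor proportional to the number of zeros per agent. A distributed embedded controller with sufficiently fast communication attains this order. When the rightmost zeros are undamped the order is $\kappa^{-1/3}$, so quadratic costs, for which it is $\kappa^{-1/4}$, are not the hardest ones.

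For five or fewer resources, including scalar outputs, the order $\kappa^{-1/3}$ is attainable but we have not shown it to be optimal. The scalar case may behave differently, since Zames--Falb multipliers are not necessary for the stability of scalar loops \cite{kh}. Controllers that couple different resources also remain to be studied.

\end{document}
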